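# Adam Started from Zero: the Iteration Complexity Is $\tilde\Theta(\varepsilon^{-6})$, and Momentum Is Needed to Reach It

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2023) show that Adam, with no stabilizer in its denominator, finds an $\varepsilon$-stationary point in the optimal $\mathcal O(\varepsilon^{-4})$ iterations under smoothness and bounded variance. Their conditioner starts from a fixed $\nu_0>0$, while that of Adam as originally defined starts from zero. We show that this difference changes the exponent. For $\nu_0=0$, with or without bias correction, and in every fixed dimension $d\ge6$, the iteration complexity of Adam is

$$\tilde\Theta\Big(\frac{1-\beta_1}{\varepsilon^{8}}+\frac{1}{\varepsilon^{5}\sqrt{1-\beta_1}}\Big)\qquad\text{for all }1-\beta_1\in[\varepsilon^4,1].$$

The best tuning of all three hyperparameters gives $\tilde\Theta(\varepsilon^{-6})$ and requires $1-\beta_1=\tilde\Theta(\varepsilon^2)$. Thus momentum improves the worst case of Adam by a polynomial factor, but cannot restore the optimal rate. We also determine the transition from exponent 4 to exponent 6: for small $\nu_0>0$ the complexity is $\tilde\Theta(\min\{\varepsilon^{-4}\sqrt{\ln(1/\nu_0)},\,\varepsilon^{-6}\})$. Our upper and lower bounds differ by at most one factor $\ln(1/\varepsilon)$.

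## 1 Introduction

Adam [11] divides a moving average of gradients by the square root of a moving average of squared gradients. When both averages start from zero and nothing is added to the denominator, the iterates do not change if the gradients are rescaled. This invariance was one of the original motivations for the method.

Stochastic first-order methods need $\Omega(\varepsilon^{-4})$ queries to find an $\varepsilon$-stationary point of a smooth function under bounded variance [1]. Wang et al. [16] prove an upper bound of this order for Adam, and stress that it holds with stabilizer $\lambda=0$. They also list as a limitation that their bound is best when momentum is switched off.

However, their bound contains $\ln(1/\nu_0)$. Moreover, under their choice $\beta_2=1-\Theta(1/T)$, a constant fraction of $\nu_0$ stays in the conditioner throughout the run, so $\nu_0$ does the work of a stabilizer. This leads us to ask:

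*What is the iteration complexity of Adam when its conditioner starts from zero, and how is the rate $\varepsilon^{-4}$ lost, if at all, as $\nu_0\to0$?*

We answer both parts up to a logarithmic factor. Our contributions are as follows.

- We prove a convergence guarantee for Adam that is uniform over $\nu_0\in[0,1]$, assuming only smoothness and bounded variance (Proposition 1).
- We prove a lower bound against every choice of $(\eta,\beta_1,\beta_2)$, which applies even to the best iterate (Proposition 2). Together they give the complexity at $\nu_0=0$ as a function of the momentum, with minimum $\tilde\Theta(\varepsilon^{-6})$ (Theorem 1).
- We show that the cost of a small initial conditioner grows as $\sqrt{\ln(1/\nu_0)}$ until it saturates at $\varepsilon^{-2}$ (Theorem 2).

**Organization of this paper.** Section 2 fixes the setting, and Section 3 reviews existing bounds. Section 4 treats $\nu_0=0$, Section 5 treats small positive $\nu_0$, and Section 6 lists limitations. Complete proofs are in the appendices.

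## 2 Preliminary

> **Algorithm 1 (Adam).**
> **Input:** $w_1\in\mathbb R^d$, $\eta>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, horizon $T$, $m_0=0$, and an initial conditioner equal to $\nu_0\ge0$ in every coordinate.
> **For** $t=1,\dots,T$: query a stochastic gradient $g_t$ at $w_t$, and set
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad \nu_t=\beta_2\nu_{t-1}+(1-\beta_2)g_t^2,\quad w_{t+1}=w_t-\eta c_t\frac{m_t}{\sqrt{\nu_t}}.$$
> **Output:** $w_{\rm out}$, drawn uniformly from $w_1,\dots,w_T$.

Operations are coordinate-wise, and $0/0=0$. The *plain* version, studied in [16], has $c_t=1$. The *bias-corrected* version has $\nu_0=0$ and $c_t=\sqrt{1-\beta_2^t}/(1-\beta_1^t)$. It is the algorithm of [11] with zero stabilizer. Every statement below about $\nu_0=0$ covers both versions.

**Notations.** We write

$$\alpha=1-\beta_1,\qquad \delta=1-\beta_2,\qquad \ell=\ln(1/\varepsilon),\qquad K=\ln(1/\nu_0),$$

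with $K=\infty$ when $\nu_0=0$. Let $G_t=\nabla f(w_t)$ and $\xi_t=g_t-G_t$. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on $g_1,\dots,g_{t-1}$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $d$. We always take $\varepsilon$ below a threshold depending only on $d$. The notation $\tilde\Theta$ hides powers of $\ell$ only.

**Assumption 1 (Objective).** $f\ge0$, $f(w_1)\le1$, and $f$ is 1-smooth, that is, $\nabla f$ is 1-Lipschitz.

**Assumption 2 (Oracle).** $g_t=O_f(w_t,z_t)$ for i.i.d. $z_t$. For all $w$, we have $\mathbb E\,O_f(w,z)=\nabla f(w)$ and $\mathbb E\|O_f(w,z)-\nabla f(w)\|^2\le1$.

These are the assumptions of [16] with $\Delta=L=\sigma=1$.

**Definition 1 (Iteration complexity).** $\mathcal C_\varepsilon(\nu_0,\beta_1)$ is the least $T$ for which some $(\eta,\beta_2)$ with $\delta\ge\sqrt{\nu_0}$ ensures $\mathbb E\|\nabla f(w_{\rm out})\|\le\varepsilon$ on every instance satisfying Assumptions 1 and 2. We set $\mathcal C_\varepsilon(\nu_0)=\min_{\beta_1}\mathcal C_\varepsilon(\nu_0,\beta_1)$.

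The condition $\delta\ge\sqrt{\nu_0}$ is empty when $\nu_0=0$. For $\nu_0>0$ it excludes the limit $\delta\to0$, in which the conditioner is frozen and the method is SGD with momentum. Hyperparameters are chosen before the instance. The definition in [16] allows them to depend on the instance, but the $\mathcal O(\varepsilon^{-4})$ bound proved there does not need that freedom.

## 3 Related works: existing upper bounds rely on a positive scale

Analyses of Adam with a general stochastic oracle place a positive constant in the denominator in one of two ways.

The first is a stabilizer $\lambda>0$. The resulting bounds depend on $1/\lambda$ polynomially [12] or logarithmically [5, 7].

The second is a positive $\nu_0$, as in [16]. The square of the general bound in [16] contains a term of order $(K+\delta T)/(\sqrt\delta\,T)\ge2\sqrt{K/T}$. It therefore certifies no complexity below order $K\varepsilon^{-4}$, and is vacuous at $\nu_0=0$.

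The closest recent work is by Jin, Zhou, Bai and Wang [9]. They obtain matching bounds for Adam under noise moments of order $p\in(1,2]$, for fixed $\beta_1$ and $\beta_2=1-1/T$. They keep either the initialization or the stabilizer fixed and positive, and their finite-variance rate corresponds to $\varepsilon^{-4}$. Zhang et al. [19] allow a zero stabilizer, but work with finite sums of smooth components.

Some lower bounds do allow a vanishing scale. Jiang et al. [8] show that a logarithmic factor is necessary for AdaGrad without a stabilizer. Crawshaw and Liu [3] give a bound that diverges as the stabilizer vanishes, for a decorrelated AdaGrad under relaxed smoothness. Kim [10] shows that second-moment memory slows zero-initialized Adam under a restriction on the learning rate. None of these determines the complexity of Adam over all its hyperparameters.

## 4 The iteration complexity of Adam with zero initial conditioner

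Define

$$T_\varepsilon(\alpha)=\max\{\alpha\,\varepsilon^{-8},\ \alpha^{-1/2}\varepsilon^{-5}\}.$$

**Theorem 1.** *Let $d\ge6$. For every $\beta_1$ with $\alpha\in[\varepsilon^4,1]$,*

$$c\,T_\varepsilon(\alpha)/\ell\ \le\ \mathcal C_\varepsilon(0,\beta_1)\ \le\ C\,T_\varepsilon(\alpha).$$

*For $\alpha<\varepsilon^4$, we have $\mathcal C_\varepsilon(0,\beta_1)\ge c\,\varepsilon^{-7}/\ell$. After optimizing all hyperparameters,*

$$c\,\varepsilon^{-6}\ell^{-2/3}\ \le\ \mathcal C_\varepsilon(0)\ \le\ C\,\varepsilon^{-6}.$$

*Under the constraint $\beta_1=\beta_2$, the complexity lies between $c\,\varepsilon^{-7}/\ell$ and $C\,\varepsilon^{-7}$.*

The theorem follows from the next two propositions.

**Proposition 1 (Upper bound).** *Let $d\ge1$, $\nu_0\in[0,1]$ and $\alpha\in[\varepsilon^4,1]$. Choose $\delta=\varepsilon^4$, $T=\lceil T_\varepsilon(\alpha)\rceil$ and $\eta=1/(\varepsilon^2T)$. Then $\mathbb E\|\nabla f(w_{\rm out})\|\le C\varepsilon$.*

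**Proposition 2 (Lower bound).** *There are absolute constants $C_*,c_*>0$ with the following property. Let $d\ge6$, $K\in[\ell^2,\infty]$, $\delta\ge\sqrt{\nu_0}$, $\eta>0$ and $\varepsilon^{-4}\le T\le\varepsilon^{-8}$. Suppose that at least one of these conditions holds:*

1. *$\delta>\delta_*:=C_*\varepsilon^4\ell$;*
2. *$T\le c_*\min\{\alpha\varepsilon^{-8}/\ell,\ \varepsilon^{-4}\sqrt{K/\ell}\}$;*
3. *$8\alpha T\le K$ and $T\le c_*\min\{\varepsilon^{-5}/\sqrt{\alpha\ell},\ \varepsilon^{-7}/\ell\}$.*

*Then some instance satisfying Assumptions 1 and 2 has $\mathbb P(\min_{t\le T}\|\nabla f(w_t)\|\ge\varepsilon)\ge1/2$.*

### 4.1 Discussion on Theorem 1

**Dependence on $\beta_1$.** The table gives three points of the complexity curve, with the orders of hyperparameters that attain them.

| Momentum | $1-\beta_1$ | $1-\beta_2$ | $\eta$ | Complexity |
|---|---|---|---|---|
| Fixed, including RMSProp | constant | $\varepsilon^4$ | $\varepsilon^6$ | $\tilde\Theta(\varepsilon^{-8})$ |
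| Optimal | $\varepsilon^2$ | $\varepsilon^4$ | $\varepsilon^4$ | $\tilde\Theta(\varepsilon^{-6})$ |
| $\beta_1=\beta_2$ | $\varepsilon^4$ | $\varepsilon^4$ | $\varepsilon^5$ | $\tilde\Theta(\varepsilon^{-7})$ |

Since both sides are bounded, the gain of order $\varepsilon^{-2}$ from momentum belongs to the algorithm and not only to its analysis. The best tuning uses two different memories, with $1-\beta_2\asymp(1-\beta_1)^2$.

**Dependence on $\beta_2$.** By condition 1 of Proposition 2, no learning rate or momentum compensates for $1-\beta_2\gg\varepsilon^4\ell$ within these horizons.

### 4.2 Proof sketch of Theorem 1

**Challenge I: The objective can increase along the run.** A coordinate with slope $\varepsilon$ and constant noise lowers $f$ by about $\eta\varepsilon^2$ per step. It keeps the gradient large for as long as other coordinates give this amount back.

**Solution to Challenge I.** We quantify two ways of giving it back. First, rare large gradients make Adam climb at a rate of about $\eta\sqrt\delta$, which forces $\delta\lesssim\varepsilon^4$ up to a logarithm. Second, tiny gradients that grow like $e^{\alpha t}$ produce steps of length $\omega=\eta\sqrt{\alpha/\delta}$, and each such step can raise $f$ by a multiple of $\omega^2$. With $\nu_0=0$ this can continue for the whole run. The constraints $\omega^2\lesssim\eta\varepsilon^2$ and $\eta\varepsilon^2T\gtrsim1$ give $T\gtrsim\alpha\varepsilon^{-8}$. Momentum helps because it shortens these steps.

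**Challenge II: Long momentum can miss the gradient.** The fast coordinate can serve as a clock that makes other partial derivatives oscillate with period $\varepsilon/\omega$. Momentum averages them out unless $\omega\lesssim\alpha\varepsilon$, which gives $T\gtrsim\alpha^{-1/2}\varepsilon^{-5}$. This construction needs noise to keep the conditioner large, but a deterministic path along which to interpolate $f$.

**Solution to Challenge II.** We add the same noise to two coordinates and let $f$ depend only on their difference. The noise is active only while the corresponding derivative vanishes. Both conditioners, and the difference of the two coordinates, are then deterministic.

**Challenge III: The usual logarithmic potential is unbounded.** Standard proofs bound $\sum_t\delta g_t^2/\nu_t$ using $\ln(\nu_T/\nu_0)$.

**Solution to Challenge III.** We start this potential at the first time that $|g_t|$ exceeds $T^{-1/2}$. Before that time, bounded variance limits the total expected noise to $\mathcal O(\sqrt T)$. An energy identity for the momentum then suffices when $\alpha\le\varepsilon^2$. For larger $\alpha$ we split the update, in the analysis only, into an Adam update with stabilizer $\varepsilon^2/\alpha$ and a remainder. The energy identity controls the remainder.

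## 5 The transition from $\varepsilon^{-4}$ to $\varepsilon^{-6}$

**Theorem 2.** *Let $d\ge6$ and $0<\nu_0\le e^{-\ell^2}$. For plain Adam,*

$$c\min\{\varepsilon^{-4}\sqrt{K/\ell},\ \varepsilon^{-6}\ell^{-2/3}\}\ \le\ \mathcal C_\varepsilon(\nu_0)\ \le\ C\min\{\varepsilon^{-4}\sqrt K,\ \varepsilon^{-6}\}.$$

**Comparison with existing bounds.** Theorem 2 reduces the factor $K$ obtainable from [16] to $\min\{\sqrt K,\varepsilon^{-2}\}$. It also shows that no tuning improves this by more than $\ell^{2/3}$.

**Comparison with Theorem 1.** For $K\le\varepsilon^{-4}$, RMSProp attains the upper bound, so momentum can gain at most a logarithmic factor. For $K\gg\varepsilon^{-4}\ell$, condition 2 of Proposition 2 shows that every fixed $\beta_1$ is suboptimal.

## 6 Limitations

**Very small gradients.** The hard instances use exponentially small partial derivatives. They describe the scale-invariant algorithm in exact arithmetic, and do not predict the behavior of an implementation with a fixed stabilizer such as $10^{-8}$. Theorem 2 shows that such small scales are necessary for a polynomial slowdown.

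**Dimension, schedules and logarithms.** We do not track the dependence on $d$, and the lower bound uses six coordinates. Hyperparameters are constant during a run, apart from bias correction. The exact powers of $\ell$ remain open.

## Appendix A. Other related works

Several ingredients of our proofs are borrowed.

- Raising the objective between iterates to pay for a constant slope, and then truncating it from below, is due to Drori and Shamir [6].
- Uphill motion caused by rare large gradients goes back to Reddi et al. [14]. Both of these devices are used against Adam in [9].
- The kinetic term $m^2/\sqrt\nu$ appears in the Lyapunov function of [2].
- Predictable surrogate conditioners and the logarithmic potential are used in [18, 5, 16].
- The momentum tracking estimate follows [4], where momentum is shown to help normalized SGD.

Adam under non-uniform smoothness is compared with SGD with momentum in [17]. The choice $\beta_1=\beta_2$ is advocated in [13].

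## Appendix B. Auxiliary lemmas

### B.1 Lemmas for the upper bounds

Throughout this subsection, assume

$$\delta=\varepsilon^4\le\alpha,\qquad \nu_0\le1,\qquad \ell/(2\delta)\le T\le2\varepsilon^{-8},\qquad \eta=1/(\varepsilon^2T).$$

We fix one coordinate and omit its index, except inside norms. Define

$$\kappa=\sqrt{\alpha/\delta},\qquad p_t=\frac{c_tm_t}{\sqrt{\nu_t}},\qquad x_t=\frac{\delta g_t^2}{\nu_t}\in[0,1],$$

$$b=T^{-1/2},\qquad \tau=\inf\{t:|g_t|>b\},\qquad \pi_t=\mathbb P_t(|g_t|>b).$$

All sums are restricted to $t\le T$. The event $\{t\le\tau\}$ is known before $g_t$ is drawn.

**Lemma 1.**

(a) *$\beta_1c_{t+1}\le\sqrt{\beta_2}\,c_t$. Both $|m_t|/\sqrt{\nu_t}$ and $|p_t|$ are at most $\kappa$.*

(b) *$\sum_tc_t^2\lesssim T$, and $c_t\ge1/2$ for $t\ge1/\delta$. Also $c_t\lesssim1$ if $t\ge1/\alpha$ or $\alpha\ge\varepsilon^2$.*

(c) *$\mathbb E\sum_{t>\tau}x_t\lesssim\delta T$ and $\mathbb E\sum_{t\ge\tau}p_t^2\lesssim T$.*

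(d) *$\mathbb E\sum_{t\le\tau}(b+\sqrt{\pi_t})^2\le4$ and $\mathbb E_t|\xi_t|\lesssim b+\sqrt{\pi_t}$. If $\pi_t<1/2$, then also $|G_t|\lesssim b+\sqrt{\pi_t}$.*

*Proof.* (a) Since $\beta_1\le\beta_2$, Cauchy's inequality gives

$$\frac{m_t^2}{\nu_t}\le\frac{\alpha^2}{\delta}\sum_{k=0}^{t-1}\Big(\frac{\beta_1^2}{\beta_2}\Big)^k\le\kappa^2(1-\beta_1^t).$$

In both versions $c_t^2(1-\beta_1^t)\le1$, so $|p_t|\le\kappa$. The first claim is clear for the plain version. For the corrected one, $\beta_1c_{t+1}/(\sqrt{\beta_2}c_t)=\varphi(\beta_1)/\sqrt{\varphi(\beta_2)}\le1$, because $\varphi(\beta)=1-(1+\beta+\dots+\beta^t)^{-1}$ is increasing and lies in $[0,1)$.

(b) For the corrected version, $c_t\lesssim1$ when $t\ge1/\alpha$, and $c_t^2\lesssim\delta/(\alpha^2t)$ otherwise. Also $c_t\ge\sqrt{1-\beta_2^t}$. The claims follow, since $\delta\ell/\alpha^2\le\ell/\delta\lesssim T$.

(c) We have $\|G_1\|^2\le2f(w_1)\le2$. By (a) and smoothness, $\|G_t\|$ and $\mathbb E\nu_T$ are at most polynomial in $1/\varepsilon$. Whenever $\nu_{t-1}>0$,

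$$x_t\le-\ln(1-x_t)=\ln\frac{\nu_t}{\beta_2\nu_{t-1}}.\tag{1}$$

Since $\nu_\tau\ge\delta b^2$, Jensen's inequality gives

$$\mathbb E\sum_{t>\tau}x_t\le\ln\Big(1+\frac{\mathbb E\nu_T}{\delta b^2}\Big)+2\delta T\lesssim\ell+\delta T\lesssim\delta T.$$

The sequence $y_t=|m_t|/\sqrt{\nu_t}$ satisfies $y_\tau\le\kappa$ and $y_t\le(1-\alpha/2)y_{t-1}+\alpha\sqrt{x_t/\delta}$. Young's convolution inequality yields

$$\sum_{t\ge\tau}y_t^2\lesssim\kappa^2/\alpha+\sum_{t>\tau}x_t/\delta.$$

Now use $|p_t|\lesssim y_t$ for $t\ge1/\alpha$, use $|p_t|\le\kappa$ for earlier $t$, and note that $\kappa^2/\alpha=1/\delta\le T$.

(d) The first claim follows from $\mathbb E\sum_{t\le\tau}\pi_t=\mathbb P(\tau\le T)\le1$. If $\pi_t\ge1/2$, then $\mathbb E_t|\xi_t|\le1\lesssim\sqrt{\pi_t}$. Otherwise Chebyshev's inequality gives $|G_t|\le b+\sqrt2$. Then $\mathbb E_tg_t^2\lesssim1$, and so $\mathbb E_t|g_t|\le b+C\sqrt{\pi_t}$. This bounds both $|G_t|$ and $\mathbb E_t|\xi_t|$. ∎

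For $\lambda\in(0,\infty]$, define

$$j(\nu)=\nu^{-1/2}-(\nu+\lambda^2)^{-1/2},\qquad J_t=c_t\,j(\nu_t).$$

The function $j$ is decreasing, and $\nu^{3/2}j(\nu)$ is nondecreasing. At any initial times with $\nu_t=0$ we have $g_t=m_t=0$, and we omit these times from sums involving $J_t$.

**Lemma 2.** *For every $n\le T$,*

$$\mathbb E\sum_{t\le n}G_tJ_tm_t\ \ge\ \frac{\mathbf 1_{\lambda=\infty}}2\,\mathbb E\sum_{t\le n}J_tm_t^2-\alpha\,\mathbb E\sum_{\tau<t\le n}\xi_tg_tJ_t-C\varepsilon^2T.$$

*Proof.* Write $G_t=g_t-\xi_t$. Squaring $\beta_1m_{t-1}=m_t-\alpha g_t$ shows that $2\alpha g_tm_t\ge m_t^2-\beta_1^2m_{t-1}^2$. Hence

$$\sum_{t\le n}J_tg_tm_t\ge\frac1{2\alpha}\sum_{t\le n}(J_t-\beta_1^2J_{t+1})m_t^2.$$

By Lemma 1(a) and $\nu_{t+1}\ge\beta_2\nu_t$, we have $\beta_1^2J_{t+1}\le(\beta_1/\beta_2)J_t\le J_t$. When $\lambda=\infty$, the same facts give $\beta_1^2J_{t+1}\le\beta_1J_t$. This accounts for the first term of the claim.

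It remains to bound $\mathbb E\sum\xi_tJ_tm_t$. Since $|J_tm_t|\le\kappa$, Lemma 1(d) bounds the contribution of $t\le\tau$ by $C\kappa\sqrt T$.

For $t>\tau$, substitute $m_t=\beta_1m_{t-1}+\alpha g_t$. The second summand gives the middle term of the claim. In the first summand, $\mathbb E_t\xi_t=0$ allows us to subtract $j(\beta_2\nu_{t-1})$ from $j(\nu_t)$. Monotonicity of $\nu^{3/2}j(\nu)$ gives

$$0\le j(\beta_2\nu_{t-1})-j(\nu_t)\le\frac{3x_t}{2\sqrt{\beta_2\nu_{t-1}}}.$$

By Lemma 1(a), the first summand therefore contributes at most $\frac32|p_{t-1}|\sqrt{\mathbb E_tx_t}$ in conditional expectation. By Lemma 1(c), these contributions total at most $C\sqrt{T\cdot\delta T}=C\varepsilon^2T$ in expectation.

The total error is thus $C(\kappa\sqrt T+\varepsilon^2T)$. It has the stated form provided that $T\ge\alpha\varepsilon^{-8}$. **This inequality is a hypothesis of Lemma 2**, and it holds in Appendix C, the only place where the lemma is used. ∎

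### B.2 Lemmas for the lower bound

The next lemma is the interpolation theorem of [15], with a lower bound on the interpolant as in [6]. We include a proof.

**Lemma 3.** *Suppose that finitely many triples $(W_i,F_i,\Gamma_i)$ satisfy, for all $i,k$,*

$$\Big|F_i-F_k-\tfrac12\langle\Gamma_i+\Gamma_k,W_i-W_k\rangle\Big|\le\tfrac14\|W_i-W_k\|^2-\tfrac14\|\Gamma_i-\Gamma_k\|^2.\tag{2}$$

*Then some 1-smooth $F$ has $F(W_i)=F_i$, $\nabla F(W_i)=\Gamma_i$ and $F\ge\min_i(F_i-\|\Gamma_i\|^2/2)$. Conversely, the values and gradients of any 1-smooth function satisfy (2).*

*Proof.* A function $F$ is 1-smooth exactly when $F+\|\cdot\|^2/2$ is convex and 2-smooth. The standard cocoercivity inequality for the latter function, applied in both orders, is (2).

Given the triples, put $z_i=(W_i-\Gamma_i)/2$ and $e_i=F_i-\|\Gamma_i\|^2/2+\|z_i\|^2$. Define

$$F(w)=\min_{q}\Big\{\Big\|w-\sum_iq_iz_i\Big\|^2+\sum_iq_ie_i\Big\}-\frac{\|w\|^2}2,$$

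where $q$ ranges over probability vectors. The minimum is a Moreau envelope, so it is convex and 2-smooth. At $w=W_i$, (2) implies the first-order optimality condition for $q_i=1$. This gives the prescribed value and gradient. For the lower bound, put $\bar z=\sum q_iz_i$ and use $\sum q_i\|z_i\|^2\ge\|\bar z\|^2$ and $\|w-\bar z\|^2+\|\bar z\|^2\ge\|w\|^2/2$. ∎

**Lemma 4.** *Let $(W_t,\Gamma_t)_{t\le T}$ be given. Suppose that the first coordinate of $W_{t+1}-W_t$ is $v_t>0$, that $\|W_{t+1}-W_t\|\le2v_t$, and that $\|\Gamma_{t+1}-\Gamma_t\|\le v_t/16$. Then some 1-smooth $F$ has $F(W_1)=0$, $\nabla F(W_t)=\Gamma_t$ and*

$$F(W_{t+1})-F(W_t)=\langle\Gamma_t,W_{t+1}-W_t\rangle+v_t^2/16.$$

*Proof.* Define the values by this recursion. For $s<t$, let $D=\sum_{k=s}^{t-1}v_k\le\|W_t-W_s\|$. Any two of $\Gamma_s,\dots,\Gamma_t$ differ by at most $D/16$. The left side of (2) is therefore at most $(D/16)(2D)+D^2/16=3D^2/16$. The right side is at least $D^2/4-D^2/1024$. Lemma 3 applies. ∎

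## Appendix C. Proof of Proposition 1

Here $T\ge\max\{\alpha\varepsilon^{-8},\varepsilon^{-6}\}$, so Lemmas 1 and 2 apply. Every coordinate moves by at most $\omega=\eta\kappa=\sqrt\alpha/(\varepsilon^4T)$ per step, and

$$\omega\le\varepsilon\alpha,\qquad \omega\le\varepsilon^4/\sqrt\alpha,\qquad \omega^2T\le1.\tag{3}$$

The descent lemma gives, for $n\le T$,

$$\mathbb Ef(w_{n+1})\le1+\frac d2-\eta\sum_{\rm coordinates}\mathbb E\sum_{t\le n}G_tp_t.\tag{4}$$

Put $e_t=|m_{t-1}-G_t|$. We have $m_t-G_{t+1}=\beta_1(m_{t-1}-G_t)+\alpha\xi_t+(G_t-G_{t+1})$. Unrolling this, and using (3) and the orthogonality of the $\xi_t$, we get

$$(\mathbb Ee_t^2)^{1/2}\lesssim\beta_1^{t-1}+\sqrt\alpha+\varepsilon.\tag{5}$$

### C.1 The case $\alpha\le\varepsilon^2$

Apply Lemma 2 with $\lambda=\infty$, so that $J_tm_t=p_t$. By Lemma 1(b,c),

$$\alpha\,\mathbb E\sum_{t>\tau}|\xi_t|\,c_t\sqrt{x_t/\delta}\lesssim\alpha T\le\varepsilon^2T.$$

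Thus (4) gives $\mathbb Ef(w_t)\lesssim1$ for all $t\le T$, and $\mathbb E\sum_tc_tm_t^2/\sqrt{\nu_t}\lesssim\varepsilon^2T$.

Since $\|\nabla f\|^2\le2f$, the first bound gives $\mathbb E\|G_t\|^2\lesssim1$ and $\mathbb E\nu_t\lesssim1$. Cauchy's inequality and Lemma 1(b) then give $\sum_{t\ge1/\delta}\mathbb E|m_t|\lesssim\varepsilon T$. The earlier times contribute $\mathcal O(1/\delta)$ to $\sum_t\mathbb E|G_t|$. With (5) we obtain

$$\sum_t\mathbb E|G_t|\lesssim\varepsilon T+1/\delta+1/\alpha\lesssim\varepsilon T.$$

Summing over coordinates finishes this case.

### C.2 The case $\alpha>\varepsilon^2$

Take $\lambda=\varepsilon^2/\alpha\le1$, and define

$$r_t=(\nu_t+\lambda^2)^{-1/2},\quad \bar r_t=(\beta_2\nu_{t-1}+\lambda^2)^{-1/2},\quad Q_t=G_t^2\bar r_t,\quad Y_t=G_tm_tr_t.$$

Then $G_tp_t=G_tJ_tm_t+c_tY_t$. Both $r_t$ and $r_{t-1}$ are at most $\bar r_t\le1/\lambda$.

**Step 1: the remainder.** The identity

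$$j(\nu)=\frac{\lambda^2}{\sqrt\nu\,\sqrt{\nu+\lambda^2}\,(\sqrt\nu+\sqrt{\nu+\lambda^2})}$$

shows that $\nu j(\nu)\le\lambda$ and $\nu j(\nu)^2\sqrt{\nu+\lambda^2}\le\lambda$. Therefore

$$\xi_tg_tj(\nu_t)\le g_t^2j(\nu_t)+\frac{G_t^2r_t}4+\frac{g_t^2j(\nu_t)^2}{r_t}\le\frac{Q_t}4+\frac{2\lambda x_t}\delta.$$

Since $\alpha\lambda=\varepsilon^2$ and $c_t\lesssim1$, Lemma 2 and Lemma 1(c) yield

$$\mathbb E\sum_{t\le n}G_tJ_tm_t\ge-\frac14\sum_{t\le n}\alpha c_t\,\mathbb EQ_t-C\varepsilon^2T.\tag{6}$$

**Step 2: the stabilized part.** Set $Y_0=0$ and $G_0=G_1$. Then $Y_t=\beta_1Y_{t-1}+\alpha Z_t$, where

$$Z_t=G_tg_t\bar r_t-\underbrace{G_t\Big(g_t+\frac{\beta_1}\alpha m_{t-1}\Big)(\bar r_t-r_t)}_{\rm I}+\underbrace{\frac{\beta_1}\alpha G_tm_{t-1}(\bar r_t-r_{t-1})}_{\rm II}+\underbrace{\frac{\beta_1}\alpha(G_t-G_{t-1})m_{t-1}r_{t-1}}_{\rm III}.$$

The first term has conditional mean $Q_t$. We claim that

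$$\mathbb EZ_t\ge\tfrac12\mathbb EQ_t-\mathrm{err}_t,\qquad \mathrm{err}_t\ge0,\qquad \sum_t\mathrm{err}_t\lesssim\varepsilon^2T.\tag{7}$$

For II, use $0\le\bar r_t-r_{t-1}\le\delta\bar r_t$, $|m_{t-1}|\le|G_t|+e_t$ and $\delta/\alpha\le\varepsilon^2$. These give

$$|{\rm II}|\le\frac{Q_t}8+\frac{C\delta^2e_t^2}{\alpha^2\lambda}\le\frac{Q_t}8+C\varepsilon^4e_t^2.$$

For III, (3) gives

$$|{\rm III}|\le\frac{Q_t}8+\frac{C\omega^2}{\alpha^2\lambda}+\frac{C\omega e_t}{\alpha\lambda}\le\frac{Q_t}8+C\varepsilon^2+\frac{C\varepsilon^2e_t}{\sqrt\alpha}.$$

By (5), the terms other than $Q_t/8$ in these two bounds have total expectation $\mathcal O(\varepsilon^2T)$.

For I, let $\tilde x_t=\delta g_t^2r_t^2\le x_t$. For $t<\tau$ we have $\tilde x_t\le\alpha^2b^2\le1/T$. Hence $\mathbb E\sum_t\tilde x_t\lesssim\delta T$. Moreover,

$$0\le\bar r_t-r_t\le\bar r_t\tilde x_t,\qquad |m_{t-1}|\bar r_t\le2\kappa,\qquad \tilde x_t\le\sqrt\delta\,|g_t|\,\bar r_t\sqrt{\tilde x_t}.$$

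It follows that $|{\rm I}|\le3|G_t|\bar r_t|g_t|\sqrt{\tilde x_t/\alpha}$, and so

$$\mathbb E_t|{\rm I}|\le3|G_t|\,\bar r_t\sqrt{1+G_t^2}\,\sqrt{\mathbb E_t\tilde x_t/\alpha}.\tag{8}$$

If $|G_t|\le10$, this is at most $Q_t/8+C\,\mathbb E_t\tilde x_t/\varepsilon^2$. The last term has total expectation $\mathcal O(\varepsilon^2T)$.

To handle $|G_t|>10$, let $N=\lfloor1/(\sqrt d\,\varepsilon\alpha)\rfloor$. Then $N\gtrsim1/\varepsilon$ and $\delta N\le1/2$. By (3), the gradient changes by at most 1 in $N$ steps, so $|G_t|>10$ implies $t>N$.

Let $\mathcal B_t$ be the event that fewer than $N/2$ of the times $s\in[t-N,t-1]$ have $|\xi_s|\le2$. Each time has this property with conditional probability at least $3/4$. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal B_t)\le e^{-N/8}$.

If $|G_t|>10$ and $\mathcal B_t$ fails, at least $N/2$ of these times have $|g_s|\ge|G_t|/2$. Then $\beta_2\nu_{t-1}\ge\delta NG_t^2/16$, so

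$$\mathbb E_t\tilde x_t\le\delta(1+G_t^2)\bar r_t^2\lesssim1/N\lesssim\varepsilon\alpha.$$

In this case (8) is at most $C\sqrt\varepsilon\,Q_t\le Q_t/8$. The right side of (8) is always at most polynomial in $1/\varepsilon$, so the events $\mathcal B_t$ contribute $\mathcal O(1)$ in total. This proves (7).

**Step 3: conclusion.** We have $\sum_{t\le n}c_tY_t=\sum_{s\le n}\bar c_sZ_s$ with deterministic weights

$$\bar c_s=\alpha\sum_{t=s}^n\beta_1^{t-s}c_t\in[\alpha c_s,\,C].$$

Combining (6) and (7),

$$\mathbb E\sum_{t\le n}G_tp_t\ge\frac14\sum_{s\le n}\bar c_s\,\mathbb EQ_s-C\varepsilon^2T.$$

As before, (4) gives $\mathbb E\|G_t\|^2\lesssim1$ and $\mathbb E\nu_t\lesssim1$, hence $\mathbb E[1/\bar r_t]\lesssim1$.

For $n=T$ we have $\bar c_s\ge1/4$ whenever $1/\delta\le s\le T-1/\alpha$. Over this range, (4) gives $\sum\mathbb EQ_s\lesssim\varepsilon^2T$, and Cauchy's inequality gives $\sum\mathbb E|G_s|\lesssim\varepsilon T$. The other $\mathcal O(1/\delta)$ times contribute $\mathcal O(1)$ each. ∎

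## Appendix D. Proof of Proposition 2

### D.1 Common ingredients

We start at $w_1=0$. We build a function $\tilde f$ as 1 plus a sum of 1-smooth blocks, which act on disjoint coordinates and vanish at the origin. Its oracle will take finitely many values at each point, and will be unbiased with variance at most 1. It suffices to find an event of probability at least $1/2$ on which

$$\tilde f(w_t)\ge\tfrac12\quad\text{and}\quad\varepsilon\le\|\nabla\tilde f(w_t)\|\le1\qquad\text{for all }t\le T.\tag{9}$$

Indeed, only finitely many points are visited on this event. Lemma 3 gives a 1-smooth $f\ge0$ with the same values and gradients at these points. Keep the oracle there, and return exact gradients elsewhere. On the event, the runs on $f$ and $\tilde f$ coincide.

Define

$$h_t=\frac{\eta c_t}{\sqrt{1-\beta_2^t}},\qquad u_t=(1-\beta_1^t)h_t,\qquad A_t=\min\{t,1/\alpha\},\qquad B_t=\min\{t,1/\delta\}.$$

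Then $1-\beta_1^t\asymp\alpha A_t$ and $1-\beta_2^t\asymp\delta B_t$. In both versions of Adam, $h_t$ is nonincreasing, and

$$\sqrt{s/t}\le u_t/u_s\le t/s\qquad(s\le t).\tag{10}$$

**The slope.** This block is $\varepsilon y$. Its oracle takes the values $\pm1/4$ and has mean $\varepsilon$.

**Lemma 5.** *For every $a\ge1$, with probability at least $0.9$ the following holds for all $n$:*

$$-\varepsilon y_{n+1}\le8a\varepsilon^2\sum_{t\le n}u_t+\frac1a\Big(1+\sum_{t\le n}u_t^2\Big).$$

*Proof.* The conditioner is deterministic, and $\tilde h_t=\eta c_t/\sqrt{\nu_t}\le4h_t$ is nonincreasing. We have $-y_{n+1}=\sum_{s\le n}g_sq_s$, where $q_s=\alpha\sum_{k=0}^{n-s}\beta_1^k\tilde h_{s+k}$. These weights are nonnegative and nonincreasing, and $\sum_sq_s\le4\sum_tu_t$. Since $\alpha\beta_1^{t-1}\le(1-\beta_1^t)/t$, also

$$q_1\le4\sum_{t\le n}u_t/t\le6\Big(\sum_{t\le n}u_t^2\Big)^{1/2}.$$

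Hoeffding's lemma gives $\mathbb Ee^{\theta\xi_s}\le e^{\theta^2/32}$. Take $\theta=32a\varepsilon$ and apply Ville's inequality. With probability at least $1-e^{-3.2}$,

$$\sum_{s\le k}g_s\le(1+a)\varepsilon k+\frac1{10a\varepsilon}\qquad\text{for all }k.$$

Summation by parts finishes the proof. ∎

If $u_1\le\varepsilon^{20}$, then (10) and Lemma 5 with $a=4$ show that the slope alone satisfies (9). We may therefore assume $u_1>\varepsilon^{20}$, so that $u_t\ge\varepsilon^{24}$ for all $t\le T$.

**The clock.** Let $\rho=\min\{\alpha,K/(8T)\}$. Prescribe in one coordinate the exact gradients $-\gamma_t$, where $\gamma_t=\gamma_1e^{\rho(t-1)}$. Take $\gamma_1=\nu_0^{1/4}$ if $\nu_0>0$, and $\gamma_1=e^{-T-\ell^2}$ otherwise. Then $\gamma_t\le e^{-\ell^2/8}$ for $t\le T$, and $\nu_0\le\delta\gamma_1^2$. Consequently

$$-m_t=\alpha\gamma_t\sum_{k=0}^{t-1}(\beta_1e^{-\rho})^k\gtrsim\alpha\gamma_tA_t,\qquad \nu_t\le2\delta\gamma_t^2\sum_{k=0}^{t-1}(\beta_2e^{-2\rho})^k\lesssim\delta\gamma_t^2\min\{B_t,1/\rho\}.$$

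So this coordinate advances by deterministic steps

$$v_t\ge V_t:=c_0u_t\sqrt{1+\rho B_t},$$

where $c_0\in(0,1]$ is an absolute constant. The $\gamma_s$ are smaller than every $v_t$ by a factor that tends to infinity as $\varepsilon\to0$. Lemma 4 therefore gives a block with these gradients whose value rises by at least $v_t^2/32$ at step $t$.

Fix $a=64/c_0^2$. From now on we work on the event of Lemma 5, on which

$$-\varepsilon y_{n+1}\le D_n:=\frac1{64}+\sum_{t\le n}\Big(8a\varepsilon^2u_t+\frac{V_t^2}{64}\Big).\tag{11}$$

With only the clock and the slope, we thus have

$$\tilde f(w_{n+1})\ge\frac{63}{64}-\sum_{t\le n}\Big(8a\varepsilon^2u_t-\frac{V_t^2}{64}\Big).\tag{12}$$

Maximizing over $u_t$ shows that each summand in (12) is at most $C\varepsilon^4/(1+\rho B_t)$. In D.2 and D.3 the gradient condition in (9) is immediate, so we only bound $\tilde f$.

### D.2 Condition 1

**Suppose that $\beta_1>\beta_2^{1/4}$.** Add a second clock, with exact gradient $-\gamma_1$ at time 1 and zero afterwards. Its steps satisfy

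$$v_t'\ge\frac{\eta c_t\alpha}{\sqrt{2\delta}}\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^{t-1}\ge\frac{u_t\,e^{\delta(t-1)/4}}{2t}.$$

By Lemma 4, this block can rise by at least $(v_t')^2/32$ per step. For $t\ge1+60\ell/\delta$ we have $v'_t\ge\varepsilon^{-7}u_t/2$. This reduces the corresponding summand in (12) to at most $C\varepsilon^{18}$. The earlier summands total at most $C\varepsilon^4\ell/\delta\le C/C_*$. So (9) holds if $C_*$ is large.

**Suppose that $\beta_1\le\beta_2^{1/4}$.** Add a linear block with slope $\mu=32a\varepsilon^2$. Its oracle returns $-\mu+SI_t$, where $S=1/(8\mu)$ and the $I_t$ are independent Bernoulli variables with mean $16\mu^2$. This oracle has mean $\mu$ and variance at most $1/4$. At step $t$, the value of the block changes by

$$\mu u_t\sqrt{\frac{1-\beta_2^t}{\nu_t}}\Big(\mu-\frac{\alpha S}{1-\beta_1^t}\sum_{s\le t}\beta_1^{t-s}I_s\Big).\tag{13}$$

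Let $N=\lceil13\ell/\delta\rceil$. If $I_s=0$ for all $s\in(t-N,t]$, then

$$\nu_t\le\nu_0+\mu^2(1-\beta_2^t)+S^2\beta_2^N\le3\mu^2(1-\beta_2^t).$$

We always have $\nu_t\ge\mu^2(1-\beta_2^t)$. If $I_s=1$, we also have $\nu_t\ge\delta\beta_2^{t-s}S^2/4$. The geometric mean of these two bounds, with weights $3/4$ and $1/4$, gives

$$S\sqrt{\frac{1-\beta_2^t}{\nu_t}}\le2(S/\mu)^{3/4}\delta^{-1/8}\beta_2^{-(t-s)/8}\le2\varepsilon^{-7/2}\beta_2^{-(t-s)/8}.$$

Since $\beta_1\beta_2^{-1/8}\le\sqrt{\beta_1}$, the change (13) is at least $\mu u_t(\frac12-X_t)$, where

$$X_t=\sum_{t-N<s\le t}I_s+\frac{2\varepsilon^{-7/2}\alpha}{1-\beta_1^t}\sum_{s\le t}\beta_1^{(t-s)/2}I_s.$$

Apply Doob's maximal inequality to the backward martingale $n^{-1}\sum_{s\le n}I_s$. With probability at least $0.9$, we have $\sum_{s\le n}I_s\le160\mu^2n$ for all $n$. Also, for $t>n/2$,

$$\alpha\sum_{k=0}^{n-1}\beta_1^{k/2}\le2(1-\beta_1^{n/2})\le2(1-\beta_1^t).$$

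Hence on this event, for large $C_*$ and small $\varepsilon$,

$$\sum_{n/2<t\le n}X_t\le160\mu^2n\,(N+4\varepsilon^{-7/2})\le n/32.$$

By (10), $u_t$ varies by a factor of at most 2 on $(n/2,n]$. So $\sum u_t(\frac12-X_t)\ge\frac14\sum u_t$ over this interval. Every initial segment of times is a disjoint union of such intervals. After $n$ steps the block has therefore risen by at least $\frac\mu4\sum_{t\le n}u_t=8a\varepsilon^2\sum_{t\le n}u_t$. Together with (12), this proves (9) with probability at least $0.8$.

The constant $C_*$ is now fixed. For conditions 2 and 3 we may assume $\delta\le\delta_*$.

### D.3 Condition 2

Use only the clock and the slope. Since $1/B_t\le1/t+\delta$ and $T\ge\varepsilon^{-4}$, the sum in (12) is at most

$$\frac{C\varepsilon^4(\ell+\delta_*T)}\rho\lesssim\varepsilon^8\ell\,T\max\Big\{\frac1\alpha,\frac{8T}K\Big\}\le c_*+8c_*^2.$$

So (9) holds if $c_*$ is small.

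### D.4 Condition 3

Here $\rho=\alpha$. We first note that

$$V_t\gtrsim V_s\qquad(t\ge s).\tag{14}$$

For the corrected version this holds because $u_t=\eta$. For the plain version, $1/B_t+\alpha\asymp1/A_t+\delta$ gives $V_t^2\asymp\eta^2\alpha^2(A_t+\delta A_t^2)/\delta$, which is nondecreasing.

**Step 1: a slope for the early iterates.** Let $t_0$ be the first $t\ge1$ with $\varepsilon^2tu_t>1/(2048a)$. It exists by (10). Put $n_0=\min\{2(t_0-1),T\}$. By (10) and the minimality of $t_0$,

$$8a\varepsilon^2\sum_{t\le n_0}u_t\le1/64.$$

Replace the block $\varepsilon y$ by a function $\Phi$ that equals $\varepsilon y$ where $\varepsilon y\ge-D_{n_0}$. To the left of this region, let its slope fall to zero at unit rate and then stay zero. The oracle takes the values $\pm1/4$ and has mean $\Phi'(y)$.

Couple this run with the run on $\varepsilon y$. By (11), they agree through time $n_0+1$, so $\Phi'(y_t)=\varepsilon$ for $t\le n_0+1$. Since $\Phi\ge-D_{n_0}-\varepsilon^2/2$, for all $n\le T$ we have

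$$\Phi(y_{n+1})\ge-\frac1{16}-\sum_{t\le n}\frac{V_t^2}{64}.\tag{15}$$

If $t_0>T$, this block and the clock already give (9). Assume from now on that $t_0\le T$.

**Step 2: two waves for the later iterates.** Let $P=\lceil C'\varepsilon/V_{t_0}\rceil$. By (14), we can choose the absolute constant $C'$ so that $3\varepsilon/P\le v_t/32$ for $t\ge t_0$. Since $V_{t_0}\gtrsim1/(\varepsilon^2t_0)$, we have $P\le\lceil C\varepsilon^3t_0\rceil$. Using $T\le c_*\varepsilon^{-7}/\ell$ with $c_*$ small, we get

$$P\le t_0,\qquad \delta P\le1/8.\tag{16}$$

Let $\psi$ vanish on $(-\infty,0]$, and be piecewise linear on $[0,4]$ with values $0,1,1,0,0$ at $0,1,2,3,4$. Extend it by $\psi(s+4)=-\psi(s)$ for $s\ge0$. Then $|\psi(s)|+|\psi(s-2)|\ge1$ for $s\ge1$. Define

$$\theta_t^{(1)}=2\varepsilon\,\psi\Big(\frac{t-t_0}P\Big),\qquad \theta_t^{(2)}=2\varepsilon\,\psi\Big(\frac{t-t_0}P-2\Big).$$

The vector $(\theta^{(1)}_t,\theta^{(2)}_t)$ has norm at least $\varepsilon$ for $t\ge t_0+P$. By (16), Step 1 covers all earlier times up to $T$. So the gradient condition in (9) holds once the waves are realized as derivatives of $\tilde f$.

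**Step 3: realizing the waves.** For each wave $\theta_t$, take two new coordinates $\zeta,\zeta'$. The objective will depend on them only through $z=(\zeta-\zeta')/\sqrt2$. Where the derivative in $z$ vanishes, the oracle returns the same fair $\pm1/4$ in both coordinates. Elsewhere it returns their exact partial derivatives.

Suppose that the derivative in $z$ at time $t$ is $\theta_t$. The squared stochastic gradients of the two coordinates are then equal and deterministic: they are $1/16$ if $\theta_t=0$, and $\theta_t^2/2$ otherwise. So the coordinates share a deterministic conditioner $\nu_t$, and the noise cancels in their difference:

$$z_{t+1}-z_t=-\frac{\eta c_tM_t}{\sqrt{\nu_t}},\qquad M_t=\alpha\sum_{s\le t}\beta_1^{t-s}\theta_s.$$

The wave vanishes at all times $t\le t_0$, and at no fewer than $P$ of any $4P$ consecutive times. By (16), the weights $\beta_2^k$ vary by a factor of at most 2 over $4P$ consecutive values of $k$. Hence $\nu_t\gtrsim1-\beta_2^t$. For $t\ge4P$ this follows by splitting the past into windows of length $4P$. For $t<4P$ it follows from $\min\{t,t_0\}\ge t/4$.

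The sum of $\theta_s$ over any interval is $\mathcal O(\varepsilon P)$, so summation by parts gives $|M_t|\lesssim\varepsilon\alpha P$. Trivially, $|M_t|\le2\varepsilon(1-\beta_1^t)$. Therefore

$$|z_{t+1}-z_t|\lesssim\varepsilon\min\{\alpha Ph_t,\ u_t\}.\tag{17}$$

Let $W_t$ consist of the clock position and the two deterministic values $z_t^{(1)},z_t^{(2)}$. Let $\Gamma_t=(-\gamma_t,\theta_t^{(1)},\theta_t^{(2)})$. By (17) and the choice of $P$, the hypotheses of Lemma 4 hold. The resulting function replaces the clock block. It is 1-smooth on five coordinates, because its three arguments are orthonormal linear forms. By induction on $t$, Adam follows the prescribed path $W_t$.

At step $t$, this block rises by at least $V_t^2/32-C\Lambda\mathbf 1_{t\ge t_0}$. Here, by (17) and the monotonicity of $h_t$,

$$\Lambda=\varepsilon^2\alpha Ph_{t_0}\asymp\varepsilon^2Pu_{t_0}/A_{t_0}.$$

**Step 4: the waves cost little.** By (15), it remains to show that

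$$C\Lambda\le\frac{V_t^2}{64}+\frac1{4T}\qquad(t_0\le t\le T).\tag{18}$$

If $P=1$, then $V_{t_0}\gtrsim\varepsilon$, so $\Lambda\lesssim\varepsilon^2V_{t_0}\lesssim\varepsilon V_{t_0}^2$. Then (18) follows from (14).

If $P>1$, then $P\lesssim\varepsilon/V_{t_0}$, and so

$$\Lambda\lesssim\varepsilon^3/R,\qquad R:=A_{t_0}\sqrt{1+\alpha B_{t_0}}.$$

There are two possibilities.

- Suppose $t_0\ge\max\{1/\alpha,1/\delta\}$. Then $R\ge1/\sqrt{\alpha\delta}$, so $\Lambda\lesssim\varepsilon^5\sqrt{\alpha\ell}\le c_*/T$. This gives (18) for small $c_*$.
- Otherwise either $A_{t_0}=t_0$, or $A_{t_0}=1/\alpha$ and $B_{t_0}=t_0$. In both cases $R^2\ge t_0A_{t_0}$. Hence
$$V_{t_0}\asymp\frac{u_{t_0}R}{A_{t_0}}\gtrsim\frac R{\varepsilon^2t_0A_{t_0}}\ge\frac1{\varepsilon^2R}.$$
Thus $\Lambda\lesssim\varepsilon^5V_{t_0}$, and (14) gives $C\Lambda\le V_t^2/64+\mathcal O(\varepsilon^{10})$. Since $T\le\varepsilon^{-8}$, (18) follows.

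We conclude that $\tilde f(w_t)\ge1-\frac1{16}-\frac14>\frac12$. The construction uses six coordinates, and its oracle has variance at most $5/16$. ∎

## Appendix E. Proofs of Theorems 1 and 2

**Lower bounds.** We apply Proposition 2 with $3\varepsilon$ in place of $\varepsilon$, which changes only constants. Its conclusion then implies $\mathbb E\|\nabla f(w_{\rm out})\|>\varepsilon$ for every horizon up to $T$.

Let $\nu_0=0$. Condition 2 gives the bound for $\alpha\ge\varepsilon^2$. Condition 3 gives the bounds for $\alpha<\varepsilon^2$, including $\alpha<\varepsilon^4$. If $\beta_1=\beta_2$, then either condition 1 holds, or $\alpha\le\delta_*$ and condition 3 holds with $T\asymp\varepsilon^{-7}/\ell$.

For the optimized complexity in both theorems, let $K\in[\ell^2,\infty]$ and

$$T=\Big\lfloor c\min\{\varepsilon^{-4}\sqrt{K/\ell},\ \varepsilon^{-6}\ell^{-2/3}\}\Big\rfloor,$$

with $c$ small compared with $c_*$. For small $\varepsilon$ we have $\varepsilon^{-4}\le T\le c_*\varepsilon^{-7}/\ell$. If condition 2 fails, then $\alpha<T\varepsilon^8\ell/c_*$. It follows that

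$$8\alpha T\le8c^2K/c_*\le K,\qquad T^2\alpha\ell\,\varepsilon^{10}\le c^3/c_*\le c_*^2.$$

So condition 3 holds, and every choice of hyperparameters is covered.

**Upper bounds.** Apply Proposition 1 with $\varepsilon$ reduced by a constant factor. This gives all upper bounds in Theorem 1: take $\alpha=\varepsilon^2$ for the optimized complexity, and $\alpha=\delta=\varepsilon^4$ for $\beta_1=\beta_2$. It also gives the bound $C\varepsilon^{-6}$ in Theorem 2.

After the same rescaling, it remains to prove $\mathbb E\|\nabla f(w_{\rm out})\|\lesssim\varepsilon$ when

$$\ell^2/4\le K\le\varepsilon^{-4},\quad \beta_1=0,\quad \delta=\varepsilon^4,\quad T=\lceil\sqrt K/\delta\rceil,\quad \eta=1/(\varepsilon^2T).$$

Lemma 1 applies. Fix a coordinate. Now $p_t^2=x_t/\delta$, and summing (1) from $t=1$ gives

$$\mathbb E\sum_tp_t^2\lesssim(K+\ell+\delta T)/\delta\lesssim\delta T^2.\tag{19}$$

In particular, the second-order terms in the descent lemma total $\mathcal O(\eta^2\delta T^2)=\mathcal O(1)$.

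Call a time $t$ *quiet* if $t\le\tau$ and $\pi_t<1/2$. By Lemma 1(d), $\mathbb E\sum_{\rm quiet}G_t^2\lesssim1$. With (19), Cauchy's inequality gives

$$\mathbb E\sum_{\rm quiet}|G_tp_t|\lesssim\varepsilon^2T,\qquad \mathbb E\sum_{\rm quiet}|G_t|\lesssim\sqrt T\le\varepsilon T.$$

For the other times, put $\tilde\nu_t=\beta_2\nu_{t-1}+\delta(1+G_t^2)$. Then $|\sqrt{\nu_t}-\sqrt{\tilde\nu_t}|\le\sqrt\delta\,(|\xi_t|+1)$, so

$$\big|p_t-g_t/\sqrt{\tilde\nu_t}\big|\le\sqrt{x_t}\,(|\xi_t|+1)/\sqrt{\tilde\nu_t}.$$

Consequently

$$\mathbb E_t[G_tp_t]\ge\frac{G_t^2-2|G_t|\sqrt{\mathbb E_tx_t}}{\sqrt{\tilde\nu_t}}\ge\frac{G_t^2}{2\sqrt{\tilde\nu_t}}-\frac{2\,\mathbb E_tx_t}{\sqrt\delta}.$$

The expected number of non-quiet times $t\le\tau$ is at most 2. By Lemma 1(c), $\mathbb E\sum_{\text{non-quiet}}x_t/\sqrt\delta\lesssim\varepsilon^2T$. The descent lemma now gives $\mathbb Ef(w_t)\lesssim1$ for all $t\le T$, and

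$$\mathbb E\sum_{\text{non-quiet}}G_t^2/\sqrt{\tilde\nu_t}\lesssim\varepsilon^2T.$$

The first bound implies $\mathbb E\tilde\nu_t\lesssim1$. Cauchy's inequality then gives $\mathbb E\sum_{\text{non-quiet}}|G_t|\lesssim\varepsilon T$. Adding the quiet times and summing over coordinates completes the proof. ∎
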